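# The Exact Reach of Myopia in Dynamic Pricing With Partially Censored Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller posts prices for a digital good to buyers whose i.i.d. valuations have a known shape and an unknown scale. Only those who purchase disclose their valuations. Chhabra, Das and Ryzhov showed that, for linear demand and a Pareto prior, myopic pricing is Bayes optimal within a restricted class of strategies and has finite regret. We study both conclusions for arbitrary priors with finite mean and a broad log-concave class of demand curves. Myopic pricing is Bayes optimal among all strategies if and only if its prices never leave the initial range on which the valuation distribution is a power law. Its regret is finite for every prior whenever the demand curve passes an integral test, as linear demand does. For priors with a density, its regret has the best order attainable even without censoring, and the test is also necessary. For demand $(1-q/Z)^\alpha$, that order is $1$, $\log\log T$ or $\log T$, according as $1\le\alpha<2$, $\alpha=2$ or $\alpha>2$.

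## 1 Introduction

Suppose that a good costs nothing to reproduce and is offered to one buyer after another. The seller is unsure how much the market values it, so each price affects both what she earns and what she learns. A myopic seller ignores the second effect. We ask when this costs her nothing, and how much regret she incurs in general.

Early work showed that a Bayesian seller may never learn the demand curve [Rothschild, 1974; McLennan, 1984]. Later work found settings in which greedy pricing does well. Harrison *et al.* (2012) obtain finite regret for a constrained myopic policy with two candidate demand curves. Mersereau *et al.* (2009) obtain it for finitely many arms whose rewards are linear in one unknown. Broder and Rusmevichientong (2012) prove logarithmic regret for well-separated parametric families. More recently, Slivkins *et al.* (2025) characterize when greedy play has sublinear regret in structured bandits, and Dai *et al.* (2026) show that two-option menus match full feedback up to logarithmic factors in nonparametric pricing.

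Censoring has been studied most closely in inventory control. There, the optimal order is at least the myopic one [Ding *et al.*, 2002; Lu *et al.*, 2008; Bensoussan *et al.*, 2009], and Besbes *et al.* (2022) examine how much the difference matters. Lehrer and Li (2026) give conditions under which censoring makes a myopic stopping rule optimal in sequential search.

The closest work is that of Chhabra *et al.* (2018), whose partially censored model we adopt. For uniform valuations and a Pareto prior, they observe that prices below the support of the current belief lose no information. They deduce that myopic pricing is optimal among strategies using such prices, argue informally that the restriction can be dropped, and prove finite regret. Their analysis depends on conjugacy, and does not cover other priors or demand curves.

**Contributions** First, we give a necessary and sufficient condition for myopic pricing to be Bayes optimal among all strategies (Theorem 1). Sufficiency extends the observation of Chhabra *et al.* The main work is necessity: if censoring ever hides information from the myopic seller, she is strictly suboptimal at every discount factor. For linear demand, this yields an explicit test on the prior (Corollary 5).

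Second, we bound the regret of myopic pricing for every prior with finite mean, including those for which censoring does lose information (Theorem 3). For priors with a density, the bound matches a complete-information lower bound up to a constant factor. This identifies the demand curves in our class that admit finite regret (Corollary 4). The bound contains a start-up term that depends on the prior. We show that its order is sharp (Proposition 6), and that giving away one item removes it.

Full proofs appear in the supplementary information after the references.

## 2 The Model

Buyer $t=0,1,\dots$ has valuation $v_t=ZX_t$. The $X_t$ are i.i.d. copies of a positive variable $X$ with known law, independent of $Z$. The scale $Z>0$ has a prior $\mu$ with mean $\bar Z<\infty$. The seller quotes $q_t\ge0$. If $v_t\ge q_t$, she earns $q_t$ and observes $v_t$. Otherwise she observes only the refusal. Under *complete information*, she would observe $v_t$ in both cases.

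A strategy is *Bayes optimal* if it maximizes $\mathbb E\sum_t\delta^tq_t\mathbf 1\{v_t\ge q_t\}$, where $\delta\in(0,1)$.

We assume throughout that $\mathbb EX<\infty$ and that $\log X$ has a log-concave density $f$. We take $f$ to be positive on $(-\infty,\omega)$ and zero beyond $\omega$, for some $\omega\le\infty$, with
$$\int_{-\infty}^{\omega}\frac{(f')_+^2}{f}<\infty. \tag{1}$$
Condition (1) concerns only the rising side of $f$, and allows a jump at $\omega$. The class includes exponential, gamma, Weibull and lognormal valuations, as well as $\Pr(X\ge x)=(1-x)_+^\alpha$ for $\alpha\ge1$. Linear demand is the case $\alpha=1$.

The function $x\Pr(X\ge x)$ has a unique maximizer $x^*$, with value $r^*$ (Lemma 7). A seller who knew $Z$ would quote $x^*Z$, so the regret is
$$\mathrm{Reg}_T=\sum_{t<T}\mathbb E\big[r^*Z-q_t\mathbf 1\{v_t\ge q_t\}\big].$$
Regret is *finite* if $\sup_T\mathrm{Reg}_T<\infty$. It is then also finite conditionally on $Z$, for $\mu$-almost every $Z$.

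## 3 Pricing with general priors and demand curves

### 3.1 Bayesian updates

Let $F$ be the distribution function of $\log X$. A sale multiplies the belief about $Z$ by $f(\log(v/Z))$. A refusal at price $q$ multiplies it by $F(\log(q/Z))$. Define
$$\kappa=\sup\{x>0:\ \text{for some }c,\beta>0,\ \Pr(X<s)=cs^\beta\text{ for all }0<s\le x\},$$
with $\sup\emptyset=0$. Linear demand has $\kappa=1$.

If $q\le\kappa Z$ throughout the support of the belief, then a refusal and any valuation below $q$ give the same factor $Z^{-\beta}$, up to normalization. Censoring at such a price hides nothing about $Z$.

### 3.2 Strategies

A *myopic strategy* always quotes a price that maximizes the posterior expected profit from the current buyer. Such a price exists, and ties may be broken by any deterministic measurable rule. The *free-sample strategy* quotes $q_0=0$ and is myopic afterwards.

### 3.3 When the myopic strategy is optimal

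**Theorem 1.** *Suppose that $\mu$ is not a point mass. For any myopic strategy and any $\delta\in(0,1)$, the following are equivalent.*

*(i) The strategy is Bayes optimal.*

*(ii) Almost surely, $q_t\le\kappa Z$ for all $t$.*

*(iii) In every period, the strategy earns the largest expected profit attainable under complete information.*

In particular, optimality does not depend on $\delta$.

To prove necessity, we first lower a myopic price slightly. This has no first-order cost, so optimality requires that the extra information have no value. One continuation strategy must then be optimal for two different beliefs. We follow that strategy until the posterior has concentrated, and show that it cannot satisfy the first-order conditions for both.

**Corollary 2.** *Myopic pricing is Bayes optimal for some prior other than a point mass if and only if $\kappa>x^*$.*

Exponential, gamma, Weibull and lognormal valuations have $\kappa=0$, as does demand $(1-q/Z)^\alpha$ for every $\alpha>1$. Exact optimality fails in all these cases, whatever the nondegenerate prior.

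### 3.4 Regret bounds

The difficulty of learning $Z$ is measured by the Bhattacharyya distance
$$B(\Delta)=-\log\int\sqrt{f(u)f(u+\Delta)}\,du .$$
Let $\varepsilon_n>0$ solve $B(\varepsilon_n)=1/n$, and put
$$\Psi(T)=\sum_{n=1}^T\varepsilon_n^2 .$$

**Theorem 3.** *There is a constant $C$, depending only on $f$, for which the following hold for all $T\ge1$.*

*(a) For every prior and every myopic strategy, with $\Lambda=\max\{0,\log(q_0/\bar Z)\}$,*
$$\mathrm{Reg}_T\le C\bar Z\left(\Psi(T)+\frac{\Lambda}{\log(2+\Lambda)}\right).$$

*(b) For every prior, the free-sample strategy has $\mathrm{Reg}_T\le C\bar Z\,\Psi(T)$.*

*(c) If $\mu$ has a nonzero absolutely continuous part, then every strategy has $\mathrm{Reg}_T\ge c\,\Psi(T)$, even under complete information. Here $c>0$ depends only on $f$ and $\mu$.*

The proof measures time in sales. At any prices, the history up to the $k$th sale determines $\log Z$ to accuracy $O(\varepsilon_k)$. After the first sale, the myopic seller's waiting times between sales have second moments bounded independently of the prior.

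The rate $\varepsilon_n$ is the classical Hellinger modulus [Le Cam, 1973]. Compton and Valiant (2025) and Wang and Gao (2026) study its attainment from uncensored samples.

**Corollary 4.** *If*
$$\int_0^1\frac{\Delta}{B(\Delta)}\,d\Delta<\infty,$$
*then myopic pricing has finite regret for every prior with finite mean. If the integral diverges and the prior has a density, no strategy has finite regret.*

*For demand $(1-q/Z)^\alpha$ and any prior with a density, the myopic regret and the smallest attainable regret both have order*
$$1\quad(1\le\alpha<2),\qquad\log\log T\quad(\alpha=2),\qquad\log T\quad(\alpha>2).$$

The middle case reflects the $(n\log n)^{-1/2}$ estimation rate found by Woodroofe (1972).

## 4 Pricing with linear demand

For uniform valuations, Corollary 4 removes every assumption on the prior except a finite mean. Theorem 1 says that myopic pricing is optimal exactly when it never quotes a price above $Z$. This can be checked from the first two periods.

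**Corollary 5.** *Let demand be linear, let $\mu$ be nondegenerate, and break ties toward the lowest price. Myopic pricing is Bayes optimal if and only if $\max(q_0,q_1)\le Z$ almost surely. If the support of $\mu$ is an interval with left endpoint $b$, this is equivalent to*
$$q_0\le b\quad\text{and}\quad\Gamma(z):=\mathbb E\left[\frac{2z-Z}{Z^2}\,\mathbf 1\{Z\ge z\}\right]\ge0\ \text{ for all }z>b .$$

**Pareto priors** With shape $a>1$, we have $q_0=b(a+1)/(2a)<b$, and $\Gamma(z)$ is a positive multiple of $\frac2{a+2}-\frac1{a+1}>0$. This confirms the unrestricted optimality asserted by Chhabra *et al.*

**Uniform priors** Let $\mu$ be uniform on $[b,\gamma b]$. For $z$ in this interval, write $x=\gamma b/z$. The derivative of the first-period profit at price $z$ has the sign of $x-1-2\log x$. Also, $\Gamma(z)$ has the sign of $2(1-1/x)-\log x$, which is nonnegative for $x\in[1,4]$. Hence myopic pricing is optimal exactly when $\gamma\le\gamma^*\approx3.51$, the root above $1$ of $\gamma-1=2\log\gamma$.

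A widely dispersed prior can make the myopic seller try many prices that nobody accepts. The start-up term in Theorem 3(a) gives the worst-case order of this cost.

**Proposition 6.** *For linear demand, there are priors with arbitrarily large $\Lambda$ for which every myopic strategy has $\sup_T\mathrm{Reg}_T\ge c\bar Z\Lambda/\log(2+\Lambda)$, with $c>0$ absolute.*

## 5 Conclusions

The two guarantees of the uniform–Pareto model extend very differently. Exact optimality holds only when censoring hides nothing, which requires a power-law range in the valuation distribution and a suitable prior. Finite regret holds for every prior with finite mean once the demand curve passes an integral test. For priors with a density, myopic pricing has the optimal order of regret whether or not the test is passed. These results assume a known shape and disclosure after purchase. We have not treated fully censored information or misspecified demand.

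## References

[Bensoussan *et al.*, 2009] A. Bensoussan, M. Çakanyıldırım, and S. P. Sethi. A note on "The censored newsvendor and the optimal acquisition of information". *Operations Research*, 57(3):791–794, 2009.

[Besbes *et al.*, 2022] O. Besbes, J. Chaneton, and C. Moallemi. The exploration-exploitation trade-off in the newsvendor problem. *Stochastic Systems*, 12(4), 2022.

[Broder and Rusmevichientong, 2012] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980, 2012.

[Chhabra *et al.*, 2018] M. Chhabra, S. Das, and I. Ryzhov. The promise and perils of myopia in dynamic pricing with censored information. In *Proceedings of IJCAI*, pages 4994–5001, 2018.

[Compton and Valiant, 2025] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

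[Dai *et al.*, 2026] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[Ding *et al.*, 2002] X. Ding, M. L. Puterman, and A. Bisi. The censored newsvendor and the optimal acquisition of information. *Operations Research*, 50(3):517–527, 2002.

[Harrison *et al.*, 2012] J. M. Harrison, N. B. Keskin, and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586, 2012.

[Le Cam, 1973] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

[Lehrer and Li, 2026] E. Lehrer and D. Z. Li. Bayesian sequential search with censored observations. arXiv:2608.14326, 2026.

[Lu *et al.*, 2008] X. Lu, J.-S. Song, and K. Zhu. Analysis of perishable-inventory systems with censored demand data. *Operations Research*, 56(4):1034–1038, 2008.

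[McLennan, 1984] A. McLennan. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7(3):331–347, 1984.

[Mersereau *et al.*, 2009] A. J. Mersereau, P. Rusmevichientong, and J. N. Tsitsiklis. A structured multiarmed bandit problem and the greedy policy. *IEEE Transactions on Automatic Control*, 54(12):2787–2802, 2009.

[Prékopa, 1973] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[Rothschild, 1974] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2):185–202, 1974.

[Slivkins *et al.*, 2025] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

[Wang and Gao, 2026] Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.

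[Woodroofe, 1972] M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 43(1):113–122, 1972.

[Ziv and Zakai, 1969] J. Ziv and M. Zakai. Some lower bounds on signal parameter estimation. *IEEE Transactions on Information Theory*, 15(3):386–391, 1969.

# Supplementary Information

Positive constants $c,C$ may change from line to line. They depend only on $f$ unless we say otherwise, and $\asymp$ means equality up to such constants. We write $\pi[\psi]=\int\psi\,d\pi$.

## A Preliminaries

Let $S=1-F$ and $u_0=\log\kappa$. If $\omega<\infty$, set $f(\omega)=f(\omega-)$. We use these standard facts about log-concavity:

- Marginals of log-concave functions are log-concave [Prékopa, 1973]. In particular, $F$ and $S$ are log-concave.
- A log-concave density is bounded and has exponential tails.
- The ratio $f(u+\Delta)/f(u)$ is nonincreasing in $u<\omega$ for $\Delta>0$.
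- Shifting $f$ by $\Delta$ moves it by at most $\|f\|_\infty|\Delta|$ in total variation.

Define
$$\rho(u)=e^uS(u),\qquad H(\Delta)=\int\big(\sqrt{f(u)}-\sqrt{f(u+\Delta)}\big)_+^2\,du .$$

**Lemma 7.**

*(a) The function $\rho$ is Lipschitz, integrable and unimodal, with a unique maximizer $u^*$. Moreover,*
$$\rho(u^*)-\rho(u)\asymp\min\{(u-u^*)^2,1\},\qquad|\rho'(u)|\ge ce^uf(u)\min\{|u-u^*|,1\}\quad(u\neq\omega).$$

*(b) The ratio $f/F$ is nonincreasing on $\mathbb R$ and locally bi-Lipschitz on $(u_0,\omega)$.*

*(c) $B$ is finite, convex and strictly increasing on $[0,\infty)$, with $B(0)=0$. For $0<\Delta\le1$, we have $B(\Delta)\asymp H(\Delta)\ge c\Delta^2$.*

*Proof.* Put $g=\log f$.

(a) Both $\rho$ and $e^uf$ are log-concave with integral $\mathbb EX$, so they are bounded. Hence $\rho'=e^u(S-f)$ is bounded. On $(-\infty,\omega)$, the hazard rate $h=f/S$ is continuous and nondecreasing, and $\rho'=e^uf\cdot(1/h-1)$.

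At a maximizer, $h(u^*)=1$. If $g'_+(u^*)\le-1$, then $f(u^*+s)\le f(u^*)e^{-s}$ for $s>0$. The identity $h(u^*)=1$ would force equality, contradicting $\mathbb EX<\infty$. Thus $(\log h)'=g'+h$ lies between two positive constants almost everywhere near $u^*$. Together with monotonicity of $h$, this gives the claims.

(b) Monotonicity follows from log-concavity of $F$. For $u\in(u_0,\omega)$, we have $f(u-s)\le f(u)e^{-sg'_-(u)}$, strictly for large $s$. Integrating gives $f(u)/F(u)>g'_-(u)$; this is immediate if $g'_-(u)\le0$. Since $g'_-$ is upper semicontinuous and locally bounded, $(\log(f/F))'=g'-f/F$ lies between two negative constants on compact subsets.

(c) The function $e^{-B}$ is even and log-concave, and lies in $(0,1)$ for $\Delta\ne0$. This proves the first assertion. Next,
$$c\Delta\le S(u^*)-S(u^*+\Delta)\le\int(f(u)-f(u+\Delta))_+\,du\le2\sqrt{H(\Delta)} .$$
The only possible jump of $f$ is downward, so Cauchy–Schwarz and (1) give
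$$\int\big(\sqrt{f(u+\Delta)}-\sqrt{f(u)}\big)_+^2\,du\le C\Delta^2 .$$
Hence $H\le2(1-e^{-B})\le H+C\Delta^2\le CH$. ∎

**Change of variables** In Sections B–E, we replace $(Z,X)$ by $(x^*Z,X/x^*)$, so that $u^*=0<\omega$. This affects only the constants in our statements. Put
$$\theta=\log Z,\qquad y_t=\log q_t,\qquad\ell(u)=\rho(0)-\rho(u)\asymp\min(u^2,1).$$
We also call $y_t$ a price. Given $Z$, its expected profit is $Z\rho(y_t-\theta)$.

We absorb the factor $Z$ into the prior: let $\nu$ be the law of $\theta$ under $z\mu(dz)/\bar Z$. This change preserves null sets and commutes with updating. Expectations in Sections B–E use the prior $\nu$. We write $\nu_t$ and $\mathbb E_t$ for the posterior and its expectation after $t$ buyers. A myopic price minimizes $\mathbb E_t\ell(y-\theta)$, and
$$\mathrm{Reg}_T=\bar Z\sum_{t<T}\mathbb E\,\ell(y_t-\theta). \tag{2}$$

## B Waiting for a sale

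**Lemma 8.** *Run a myopic strategy from any belief $\nu$. Let $W$ count the buyers up to and including the first purchaser, and let $x$ be her log valuation.*

*(a) $W<\infty$ almost surely, and $\mathbb EW^2\le C(1+\mathbb E(\theta-a)^4)$ for every $a\in\mathbb R$.*

*(b) $\mathbb E(x-\theta)^4\le C$.*

*(c) For the initial belief of Section A, $\mathbb EW\le C(1+\Lambda/\log(2+\Lambda))$.*

*Proof.* Let $y_0,y_1,\dots$ be the prices along the path of refusals, and let
$$\pi_t(d\theta)=\prod_{s<t}F(y_s-\theta)\,\nu(d\theta).$$
Write
$$M_t=\pi_t(\mathbb R)=\Pr(W>t),\qquad d_t=M_t-M_{t+1}=\pi_t[S(y_t-\theta)],\qquad A_t=\pi_t[\rho(y_t-\theta)].$$
Let $Q_t$ be the supremum of the $\pi_t$-masses of unit intervals. By myopia, $A_t$ is nonincreasing and $A_t\ge c_0Q_t$, where $c_0=\rho(-1)$.

Choose a compact interval $U\subset(-\infty,\omega)$ such that $\sum_{j\in\mathbb Z}\sup_{[j,j+1]\setminus U}\rho\le c_0/2$. This is possible because $\rho$ is continuous, unimodal, integrable and zero on $[\omega,\infty)$. At least half of $A_t$ then comes from $y_t-\theta\in U$. With $p_t=\pi_t(y_t-\theta\in U)$, we obtain
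$$d_t\ge cp_t,\qquad p_t\ge cA_t,\qquad A_t\ge cQ_t. \tag{3}$$
Also, for $r\ge1$,
$$M_t\le CrQ_t+\pi_t(|\theta-a|>r). \tag{4}$$

(a) Let $N(r)=\nu(|\theta-a|>r)$. By (3) and (4), $d_t\ge(c/r)(M_t-N(r))$. Therefore $M_t\le N(r)+e^{-ct/r}$. Take $r=\sqrt t$ and use $\mathbb EW^2=\sum_t(2t+1)M_t$.

(b) Let $m(u)=\int_u^\infty s^4f(s)\,ds$. Then $m(u)\le CS(u)$ for $u\le0$, and $\sum_{j\ge0}m(j)<\infty$. Hence
$$\mathbb E(x-\theta)^4=\sum_t\pi_t[m(y_t-\theta)]\le C\sum_t(d_t+Q_t)\le C .$$

(c) Take $a=\log\bar Z$. The definition of $\nu$ gives $\nu(\theta<a-r)\le e^{-r}$. Also, $\pi_1(\theta>y_0+r)\le F(-r)$. Thus
$$\pi_1(|\theta-a|>\Lambda+r)\le Ce^{-cr}\qquad(r\ge0). \tag{5}$$
Suppose that $t\ge2$ and $A_t\ge t^{-4}$. Then $p_s\ge ct^{-4}$ for all $s\le t$. We draw three consequences.

First, by (5), all of $y_1,\dots,y_t$ lie within $\Lambda+C\log t$ of $a$.

Second, if $y_s$ is at least as large as $n$ earlier prices, then $p_s\le F(\max U)^n$. For $s\le t$, this forces $n<n_0:=\lceil C\log t\rceil$.

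Third, myopia gives
$$A_s\ge\pi_s[\rho(y_{s+1}-\theta)]=A_{s+1}+\pi_s[S(y_s-\theta)\rho(y_{s+1}-\theta)].$$
If $y_{s+1}\le y_s$, then $\rho(y_{s+1}-\theta)\ge e^{y_{s+1}-y_s}\rho(y_s-\theta)$, so the last term is at least $ce^{y_{s+1}-y_s}p_s$. Otherwise $S(y_s-\theta)\ge S(y_{s+1}-\theta)$, and the last term is at least $cp_{s+1}$. In both cases,
$$A_s\ge A_{s+1}\big(1+ce^{-(y_s-y_{s+1})_+}\big).$$
Multiplying these inequalities yields
$$\sum_{s<t}e^{-(y_s-y_{s+1})_+}\le C\log t. \tag{6}$$

By (6), the sequence $y_1,\dots,y_t$ splits into at most $C\log t$ strictly decreasing runs. Delete the last $n_0$ terms of each run, or the whole run if it is shorter. If $y_s$ survives, the second consequence shows that no later term exceeds $y_{s+1}$. The intervals $(y_{s+1},y_s)$ for surviving $s$ are therefore disjoint.

By (6), all but $C\sqrt t\log t$ of these intervals have length at least $\frac12\log t$. The first consequence now gives
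$$\big(t-C\log^2t-C\sqrt t\log t\big)\tfrac12\log t\le2\Lambda+C\log t .$$
Hence $t\le t_0:=C(1+\Lambda/\log(2+\Lambda))$.

For $t>t_0$, we thus have $A_t<t^{-4}$, and also $\Lambda\le Ct^2$. Taking $r=\Lambda+t$ in (4) and using (5) gives $M_t\le Ct^{-2}$. So $\mathbb EW=\sum_tM_t\le t_0+C$. ∎

## C Learning from sales

Let $K_t$ be the number of sales to the first $t$ buyers, and let $\tau_k=\min\{t:K_t=k\}$. The likelihood $\mathcal L_t(\theta)$, including refusals, is log-concave and upper semicontinuous. After one sale it vanishes at $\pm\infty$. Let $\hat\theta_k$ be the smallest maximizer of $\mathcal L_{\tau_k}$.

The next proof adapts the classical square-root likelihood-ratio argument, so that the exponent counts sales.

**Lemma 9.** *For every strategy, every $\theta$, $k\ge1$ and $0<\Delta\le1$,*
$$\Pr\nolimits_\theta\big(\tau_k<\infty,\ |\hat\theta_k-\theta|>\Delta\big)\le2e^{-ckB(\Delta)} .$$

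*Proof.* Let $\theta'=\theta\pm\Delta$ and $\theta_+=\max(\theta,\theta')$. Fix a price $y$. Let $p,p'$ be the densities of the censored observation under $\theta,\theta'$, and let $s=S(y-\theta_+)$ be the larger of the two sale probabilities.

The function $\big(1-\sqrt{f(u+\Delta)/f(u)}\big)_+^2$ is nondecreasing on $(-\infty,\omega)$. Its $f$-average over an upper tail is therefore at least its overall average, $H(\Delta)$. Consequently,
$$\int(\sqrt p-\sqrt{p'})^2\ge\int_{y-\theta_+}^\infty\big(\sqrt{f(u)}-\sqrt{f(u+\Delta)}\big)_+^2\,du\ge sH(\Delta).$$
So $\int\sqrt{pp'}\le1-sH(\Delta)/2$. The part of $\int\sqrt{pp'}$ coming from sales is at most $s$. It follows that
$$\sqrt{\mathcal L_t(\theta')/\mathcal L_t(\theta)}\;\big(1+H(\Delta)/2\big)^{K_t} \tag{7}$$
is a nonnegative supermartingale under $\theta$, starting at $1$.

By log-concavity, $|\hat\theta_k-\theta|>\Delta$ implies $\mathcal L_{\tau_k}(\theta')\ge\mathcal L_{\tau_k}(\theta)$ for one of the two choices of $\theta'$. The maximal inequality bounds this probability by $2(1+H(\Delta)/2)^{-k}$. Lemma 7(c) finishes the proof. ∎

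**Lemma 10.** *Run a myopic strategy from any belief, and denote the realized parameter by $\theta^*$. Almost surely, $\nu_t$ converges weakly to the point mass at $\theta^*$, $y_t\to\theta^*$, and every $\mathcal L_t$ is positive on $[\theta^*,\infty)$. Moreover,*
$$\frac{\sup_{\theta\ge a_2}\mathcal L_t(\theta)}{\inf_{a_0\le\theta\le a_1}\mathcal L_t(\theta)}\to0\qquad\text{whenever }\theta^*<a_0\le a_1<a_2. \tag{8}$$

*Proof.* Lemma 8(a) shows that every $\tau_k$ is finite. Lemma 9 and Borel–Cantelli give $\hat\theta_k\to\theta^*$. Thus $\theta^*$ is determined by the infinite history, and martingale convergence gives the claim about $\nu_t$. Next, $\nu_t[\ell(y_t-\theta)]\le\nu_t[\ell(\theta^*-\theta)]\to0$, which forces $y_t\to\theta^*$.

Positivity holds because $F>0$ everywhere and $f>0$ on $(-\infty,\omega)$.

Finally, (7) is almost surely bounded and $K_t\to\infty$. Hence $\mathcal L_t(\theta^*+\Delta)/\mathcal L_t(\theta^*)\to0$ for every rational $\Delta\in(0,1]$. By concavity, the slope of $\log\mathcal L_t$ tends to $-\infty$ uniformly on $[a_0,\infty)$. This gives (8). ∎

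## D Proofs for Section 3.3

For a deterministic strategy $\sigma$ and a finite measure $\pi$, define the loss function and the optimality gap by
$$L_\sigma(\theta)=\mathbb E_\theta\sum_{s\ge0}\delta^s\ell(y_s-\theta),\qquad G(\sigma,\pi)=\pi[L_\sigma]-\inf_{\sigma'}\pi[L_{\sigma'}].$$
We call $\sigma$ *optimal for* $\pi$ if $G(\sigma,\pi)=0$.

The laws of $s$ valuations under $\theta$ and $\theta'$ differ by at most $s\|f\|_\infty|\theta-\theta'|$ in total variation. So, for fixed $\delta$, the functions $L_\sigma$ are uniformly bounded and uniformly Lipschitz. In particular, one countable set of strategies approaches the infimum for every $\pi$, and nearly optimal continuations can be selected measurably. It follows that an optimal strategy has an optimal continuation after almost every history.

The next lemma is the pricing version of a first-order condition from the censored newsvendor problem [Ding *et al.*, 2002; Lu *et al.*, 2008]. We use unnormalized beliefs, as in Bensoussan *et al.* (2009).

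**Lemma 11.** *Let $y$ be myopic for a belief $\nu$. Then $\nu[\rho'(y-\theta)]=0$, and $f(\omega)\nu(\{y-\omega\})=0$ if $\omega<\infty$.*

*Suppose also that $\sigma$ starts with $y$ and is optimal for a finite measure $\pi\ll\nu$. Its continuation $\sigma^\circ$ after a refusal satisfies*
$$\pi[\rho'(y-\theta)]=\delta\,G\big(\sigma^\circ,f(y-\cdot)\pi\big). \tag{9}$$

*Proof.* The only possible kink of $\rho$ is at $\omega$, where its derivative jumps upward by $e^\omega f(\omega)$. The function $z\mapsto\nu[\rho(z-\theta)]$ cannot have such a kink at its maximum. This proves the first two claims.

Consider quoting $z$, following $\sigma^\circ$ after a refusal, and playing nearly optimally after a sale. Since $F(z-\theta)=1-\int_z^\infty f(x-\theta)\,dx$, the infimum of the resulting losses is
$$J(z)=\pi[\ell(z-\theta)]+\delta\pi[L_{\sigma^\circ}]-\delta\int_z^\infty G\big(\sigma^\circ,f(x-\cdot)\pi\big)\,dx .$$
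We have $J(y)\le\pi[L_\sigma]\le J(z)$ for every $z$. The measure $f(x-\cdot)\pi$ is continuous in total variation at $x=y$, so $J$ is differentiable there. The equation $J'(y)=0$ is (9). ∎

### Proof of Theorem 1

Assume (ii). By Section 3.1 and induction, the seller's posterior always equals the posterior given all past valuations. Her price therefore maximizes expected current profit given those valuations, which is (iii). Clearly (iii) implies (i).

Now assume (i), and suppose that (ii) fails.

**Step 1: One strategy is optimal for two beliefs.** We first find a history with an optimal continuation, a nondegenerate posterior, and a price $y$ such that $\theta<y-u_0$ has positive posterior probability.

If $u_0<0$, the empty history works. Otherwise we would have $y_0<\theta$ almost surely, contradicting $\nu[\rho'(y_0-\theta)]=0$. If $u_0\ge0$, almost any history at which (ii) fails with positive posterior probability works, since a degenerate posterior gives $y=\theta$.

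Restart time after a refusal at this price. Rename the posterior $\nu$ and the continuation $\sigma$, and put
$$\varphi(\theta)=f(y-\theta)/F(y-\theta).$$
Then $\sigma$ is myopic and optimal for $\nu$. By Lemma 11, it is also optimal for $\varphi\nu$.

Since $F>0$, the belief $\nu$ is nondegenerate and $\nu(\theta<y-u_0)>0$. The function $\varphi$ is nondecreasing and $\nu$-integrable. It is positive for $\theta>y-\omega$ and zero $\nu$-almost everywhere else. Also $\varphi\nu\ne0$, because $y$ had positive expected profit.

Call a realization *typical* if the conclusions of Lemma 10 hold and, for every $t$, the continuation of $\sigma$ is optimal for both $\nu_t$ and $\varphi\nu_t$. Almost every realization under $\nu$ is typical.

**Step 2: Choosing a realization.** Let $b=\inf\operatorname{supp}(\varphi\nu)$. We claim that $\nu(\theta<b)=0$. If not, take a typical realization with $\theta^*<b$. By (8), the normalized measure $\varphi\nu_t$ converges to the point mass at $b$. An optimal strategy for it does no worse than the constant price $b$, so $y_t\to b$. This contradicts $y_t\to\theta^*$.

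Let $I=(y-\omega,y-u_0)$. If $\nu(I)=0$, then $b\ge y-u_0$, contradicting the claim. This already completes the proof for linear demand, where $I$ is empty.

If $\nu|_I$ were a single atom at the top of the support of $\nu$, that atom would be $b$. Nondegeneracy would again contradict the claim. We can therefore fix a typical realization with
$$\theta^*\in I,\qquad\nu(\theta>\theta^*)>0 .$$
Let $\theta^+\ge\theta^*$ be the infimum of the support of $\nu|_{(\theta^*,\infty)}$. For the rest of the proof, $t$ is large, and constants may depend on $\nu$, $\varphi$, $\delta$ and this realization.

**Step 3: The two first-order conditions.** Write
$$f_t=f(y_t-\theta),\qquad\ell_t=\ell(y_t-\theta),\qquad D_t=\mathbb E_t[\varphi\,\rho'(y_t-\theta)].$$
By Lemma 7(b), $|\varphi(\theta)-\varphi(y_t)|\ge c\min(|\theta-y_t|,1)$. Both $\varphi(\theta)-\varphi(y_t)$ and $\rho'(y_t-\theta)$ are nonnegative for $\theta>y_t$ and nonpositive for $\theta<y_t$. Since $\mathbb E_t\rho'(y_t-\theta)=0$, Lemma 7(a) gives
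$$D_t=\mathbb E_t\big[(\varphi-\varphi(y_t))\rho'(y_t-\theta)\big]\ge c\,\mathbb E_t[e^{-\theta}f_t\ell_t].$$

For each $\epsilon>0$, some compact interval in $(\theta^*,\theta^++\epsilon)$ has positive $\nu$-mass. On it, $e^{-\theta}f_t\ell_t$ is bounded away from zero. Thus $D_t>0$, and (8) gives
$$\mathbb E_t[1+\varphi;\ \theta\ge\theta^++\epsilon]=o(\min\{D_t,1\}). \tag{10}$$
Below $\theta^++1$, we have $1+\varphi\le Ce^{-\theta}$. Therefore
$$\mathbb E_t[(1+\varphi+e^{-\theta})f_t\ell_t]\le CD_t. \tag{11}$$
Also $D_t\le C\,\mathbb E_t|\varphi-\varphi(y_t)|\to0$, by (10) and posterior concentration.

Let $\sigma_t$ be the continuation of $\sigma$ after a refusal in period $t$, and let $L_t$ be its loss function. Applying Lemma 11 to $\nu_t$ and to $\varphi\nu_t$ gives
$$G(\sigma_t,f_t\nu_t)=0,\qquad G(\sigma_t,\varphi f_t\nu_t)=D_t/\delta>D_t .$$
Choose $\sigma'_t$, with loss function $L'_t$, such that $\mathbb E_t[\varphi f_t(L_t-L'_t)]\ge D_t$. We may assume that $\sigma'_t$ is no worse for $\varphi f_t\nu_t$ than the constant price $y_t$. Since $\mathbb E_t[f_t(L_t-L'_t)]\le0$,
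$$D_t\le\mathbb E_t\big[(\varphi-\varphi(y_t))f_t(L_t-L'_t)\big]. \tag{12}$$
Comparing each strategy with the constant price $y_t$ and using (11) gives
$$\mathbb E_t[f_t(L_t+\varphi L'_t)]\le CD_t. \tag{13}$$

**Step 4: Comparing the two strategies away from $\theta^*$.** By (13), posterior concentration and the uniform Lipschitz bound, both $L_t(\theta^*)$ and $L'_t(\theta^*)$ tend to $0$. So, for fixed $s$, the period-$s$ price of either strategy tends to $\theta^*$ in $\Pr_{\theta^*}$-probability.

Let $\mathcal E_s$ be the event that the first $s$ log valuations met by the strategy are below $\theta^*+\omega$. On $\mathcal E_s$, their law under any $\theta$ is absolutely continuous with respect to their law under $\theta^*$. Hence the same convergence holds on $\mathcal E_s$ under every $\theta$.

For $\theta\le\theta^*$, the event $\mathcal E_s$ is almost sure. Both losses then converge to $\ell(\theta^*-\theta)/(1-\delta)$. The uniform bounds give
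$$\sup_{\theta\le\theta^*}e^\theta|L_t(\theta)-L'_t(\theta)|\to0. \tag{14}$$

We next show that, if $\theta^+>\theta^*$, then
$$\limsup_t\,\big(L_t(\theta^+)-L'_t(\theta^+)\big)\le0. \tag{15}$$
Let $\sigma''_t$ follow $\sigma_t$ until a log valuation of at least $\theta^*+\omega$ is revealed, and quote $\theta^+$ thereafter. Its loss function $L''_t$ equals $L_t$ for $\theta\le\theta^*$. Optimality of $\sigma_t$ for $f_t\nu_t$ therefore gives
$$\mathbb E_t[f_t(L_t-L''_t);\ \theta\ge\theta^+]\le0 .$$
By (8), the normalized restriction of $f_t\nu_t$ to $[\theta^+,\infty)$ converges to the point mass at $\theta^+$. Hence $\limsup_t(L_t-L''_t)(\theta^+)\le0$.

Now consider period $s$ under $\theta^+$. On $\mathcal E_s$, the prices of both $\sigma''_t$ and $\sigma'_t$ tend to $\theta^*$ in probability. Off $\mathcal E_s$, the first log valuation of at least $\theta^*+\omega$ meets a price tending to $\theta^*<\theta^*+\omega$. It is revealed with probability tending to one, after which $\sigma''_t$ has no loss. Summing over $s$ gives $\limsup_t(L''_t-L'_t)(\theta^+)\le0$, and (15) follows.

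**Step 5: The contradiction.** Fix a small $\eta>0$, and split the right side of (12) into three regions.

- On $|\theta-\theta^*|\le\eta$, we have $|\varphi-\varphi(y_t)|\le C\eta$ and $\varphi\ge c$. By (13), the contribution is at most $C\eta D_t$, with $C$ independent of $\eta$.
- On $\theta<\theta^*-\eta$, the factor $|\varphi-\varphi(y_t)|$ is bounded and $\ell_t$ is bounded away from zero. By (11) and (14), the contribution is $o(D_t)$.
- On $\theta>\theta^*+\eta$, the contribution is $o(D_t)$ by (10) if $\theta^+=\theta^*$. Otherwise, fix $\epsilon\in(0,1)$. On $[\theta^+,\theta^++\epsilon]$, we have $0\le\varphi-\varphi(y_t)\le C$ and $\ell_t\ge c$, while (15) gives $L_t-L'_t\le C\epsilon+o(1)$. By (10) and (11), the contribution of the whole region is at most $(C\epsilon+o(1))D_t$.

Thus $D_t\le(C\eta+C\epsilon+o(1))D_t$. For small $\eta$ and $\epsilon$, this contradicts $D_t>0$. ∎

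### Proof of Corollary 2

In our normalization, $\kappa>x^*$ means $u_0>0$. If $u_0\le0$, condition (ii) gives $y_0\le\theta$ almost surely. Together with $\nu[\rho'(y_0-\theta)]=0$, this forces $\theta=y_0$ almost surely.

If $u_0>0$, take any nondegenerate prior with $\theta\in[0,u_0]$. Every myopic price satisfies $y_t\le u_0\le\theta+u_0$, which is (ii). ∎

## E Proofs for Section 3.4

### Proof of Theorem 3

(a) Let $W_k=\tau_{k+1}-\tau_k$ for $k\ge1$, and let $x$ be the first revealed log valuation. Apply Lemma 8(a) to the posterior at $\tau_k$, with $a=x$. Taking expectations and using Lemma 8(b),
$$\mathbb EW_k^2\le C\big(1+\mathbb E(\theta-x)^4\big)\le C .$$
Convexity gives $kB(\Delta)\ge\Delta/\varepsilon_k$ for $\Delta\ge\varepsilon_k$. Lemma 9 therefore yields
$$\mathbb E\,\ell(\hat\theta_k-\theta)^2\le C\int_0^1\Delta^3e^{-ckB(\Delta)}\,d\Delta\le C\varepsilon_k^4 .$$

At time $t$, the seller knows whether $K_t=k$, and on that event she knows $\hat\theta_k$. Her myopic price has no larger posterior loss than the price $\hat\theta_k$. By Cauchy–Schwarz,
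$$\sum_t\mathbb E[\ell(y_t-\theta);K_t=k]\le\mathbb E\big[W_k\,\ell(\hat\theta_k-\theta)\big]\le C\varepsilon_k^2 .$$
Periods with $K_t=0$ contribute at most $\rho(0)\mathbb E\tau_1$, which Lemma 8(c) bounds. Sum over $k<T$, and use (2) and $\Psi(T)\ge\varepsilon_1^2$.

(b) Now $\tau_1=1$, and $x-\theta$ has density $f$. The argument for $k\ge1$ is unchanged.

(c) We average two-point testing bounds over the prior, following Ziv and Zakai (1969). Constants here may depend on $\mu$.

Let $p$ be the density of the absolutely continuous part of $\nu$. Translation is continuous in $L^1$, so there is $\Delta_0\in(0,1]$ such that
$$\int\min\{p(\theta),p(\theta+\Delta)\}\,d\theta\ge c\qquad(0\le\Delta\le\Delta_0).$$
Take $\Delta=\min(\varepsilon_{t+1},\Delta_0)$. The laws of $t$ uncensored valuations under $\theta$ and $\theta+\Delta$ have Hellinger affinity $e^{-tB(\Delta)}\ge e^{-1}$. The two error probabilities of any test sum to at least half the squared affinity. Hence, for any strategy,
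$$\Pr\nolimits_\theta\big(|y_t-\theta|\ge\tfrac\Delta2\big)+\Pr\nolimits_{\theta+\Delta}\big(|y_t-\theta-\Delta|\ge\tfrac\Delta2\big)\ge\tfrac12e^{-2}.$$
Integrating against $\min\{p(\theta),p(\theta+\Delta)\}$ gives $\mathbb E\ell(y_t-\theta)\ge c\Delta^2\ge c\varepsilon_{t+1}^2$. Sum over $t<T$. ∎

### Proof of Corollary 4

We have
$$\sum_{n\ge1}\varepsilon_n^2=\int_0^\infty2\Delta\,\lfloor1/B(\Delta)\rfloor\,d\Delta .$$
So $\Psi$ is bounded exactly when the stated integral converges, and Theorem 3 gives the first two claims.

For the example, $B$ is unchanged by translating $f$, so take $f(u)=\alpha e^u(1-e^u)^{\alpha-1}$ on $u<0$. For small $\Delta$,
$$B(\Delta)\asymp\int\big(\sqrt{f(u+\Delta)}-\sqrt{f(u)}\big)^2\,du .$$
The range $u>-2\Delta$ contributes order $\Delta^\alpha$. If $\alpha=1$, the rest contributes $O(\Delta^2)$. If $\alpha>1$, then $|(\sqrt f)'(u)|\asymp|u|^{(\alpha-3)/2}$ near $0$, and the rest contributes order $\Delta^2\int_\Delta^1s^{\alpha-3}\,ds$. This gives:

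| | $B(\Delta)$ | $\varepsilon_n^2$ | $\Psi(T)$ |
|---|---|---|---|
| $1\le\alpha<2$ | $\Delta^\alpha$ | $n^{-2/\alpha}$ | $1$ |
| $\alpha=2$ | $\Delta^2\log(1/\Delta)$ | $1/(n\log n)$ | $\log\log T$ |
| $\alpha>2$ | $\Delta^2$ | $1/n$ | $\log T$ |

Theorem 3(a) and (c) complete the proof. ∎

## F Proofs for Section 4

We return to the original prior $\mu$, with $X$ uniform on $[0,1]$.

### Proof of Corollary 5

Necessity of $\max(q_0,q_1)\le Z$ follows from Theorem 1.

After $n\ge1$ uncensored valuations with maximum $v$, the posterior is
$$\mu_{n,v}(dz)\propto z^{-n}\mathbf 1\{z\ge v\}\mu(dz).$$
Let $q(n,v)$ be its lowest myopic price, and let $b(v)$ be the minimum of its support. Suppose that $q_0\le Z$ almost surely. The seller's next belief is then $\mu_{1,v_0}$, so $q_1\le Z$ almost surely if and only if
$$q(1,v)\le b(v)\quad\text{for Lebesgue-almost every }v\in(0,\sup\operatorname{supp}\mu). \tag{16}$$

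For $q'>q=q(1,v)$, the profit difference
$$d(z)=q'(1-q'/z)_+-q(1-q/z)_+$$
is nonpositive below $q+q'$ and nonnegative above it. Therefore
$$\int d(z)z^{1-n}\,\mu_{1,v}(dz)\le(q+q')^{1-n}\int d(z)\,\mu_{1,v}(dz)\le0 .$$
Thus $q(n,v)\le q(1,v)$. Under (16), induction now shows that every posterior equals its uncensored counterpart and that every $q_t\le Z$ almost surely. Theorem 1 gives optimality.

For interval support, $b(v)=\max(v,b)$. The profit under $\mu_{1,v}$ is concave on $[0,b(v)]$, and its left derivative at $q\ge b(v)$ is a positive multiple of $-\Gamma(q)$. If $\Gamma\ge0$ on $(b,\infty)$, the profit is nonincreasing beyond $b(v)$, and (16) holds.

Conversely, the derivative vanishes at a myopic price by Lemma 11. So (16) and concavity give $\Gamma(v)\ge0$ for almost every $v$ in the support. Left-continuity of $\Gamma$, and its vanishing beyond the support, extend this to all $v>b$. ∎

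### Proof of Proposition 6

Let $n\ge2$ and $\lambda=10n$. Give $z_j=\lambda^j$, for $j=1,\dots,n$, prior probability proportional to $w_j/z_j$, where $w_j=n+j$.

Up to normalization, the profit from price $q$ is $\sum_jw_jr(q/z_j)$, where $r(x)=x(1-x)_+\le\min(x,\frac14)$. A refusal can only reduce these unnormalized weights. It leaves $w_j$ unchanged if the price exceeds $z_j$.

We claim that, along the path of refusals, $q_t>z_{n-t-1}$ for $0\le t\le n-2$. Assume this for earlier periods, and put $j=n-t$. The weight $w_j$ is still intact, so the price $z_j/2$ earns at least $w_j/4$. For $q\le z_{j-1}$, let $i$ be the least index with $q\le z_i$. The profit from $q$ is at most
$$\frac{w_i}4+2n\sum_{l\ge1}\lambda^{-l}\le\frac{w_j-1}4+\frac{2n}{10n-1}<\frac{w_j}4 .$$
This proves the claim.

If $Z=z_j$, the first $n-j$ buyers therefore all refuse. Hence
$$\mathrm{Reg}_n\ge\frac{\bar Z}4\cdot\frac{\sum_jw_j(n-j)}{\sum_jw_j}\ge\frac{(n-1)\bar Z}{16}.$$
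Finally, $z_{n-1}<q_0<z_n$ and $z_1\le\bar Z\le2nz_1$. So $\Lambda\sim n\log n$ and $\Lambda/\log(2+\Lambda)\sim n$ as $n\to\infty$. ∎
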